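\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Share}{\mathrm{Share}}

\begin{document}

\title{A Note on Strategyproof Assignment with Uniform Preferences:\\
Classifying the Domains with a Finest Member}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When unit-length jobs compete for time-slots, the agents agree on the order of the slots and differ only in their indifferences. Sethuraman and Ye proved that, with four or more agents, no mechanism for such \emph{uniform} preferences is ordinally efficient, strategyproof, and treats equals equally. For $n\ge3$ agents and $n$ objects, we decide whether this impossibility holds on each subdomain that has a finest member, and in particular on each subdomain containing the strict ranking. On these subdomains the three properties are compatible if and only if any two indifference classes are nested or disjoint, with one exception: ``all objects but the last'' may overlap ``all objects but the first.'' When a mechanism exists, it is unique in welfare terms, and we construct it. On the same subdomains, the same condition without the exception is necessary and sufficient for ex post efficiency, envy-freeness, and weak strategyproofness to be compatible.
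\end{abstract}

\section{Introduction}

In the random assignment problem, $n$ objects are distributed by lottery among $n$ agents, one to each, on the basis of the rankings that the agents report. One would like the outcome to be efficient and fair, and truthful reporting to be a dominant strategy. Bogomolnaia and Moulin~\cite{BM01} showed that these goals conflict: for $n\ge4$, ordinal efficiency, equal treatment of equals, and strategyproofness are incompatible on the domain of all strict rankings. This raises the question of which restrictions on preferences remove the conflict.

Scheduling supplies a natural restriction. If the objects are time-slots and earlier is always weakly better, then preferences differ only in their ties. Such preferences are called \emph{uniform}. In the \emph{deadline domain}, an agent ranks the slots strictly up to her deadline and is indifferent among the rest. There the probabilistic serial (PS) mechanism has all three properties and is characterized by them, and its outcome is also characterized by ordinal efficiency and envy-freeness~\cite{BM02,CM01}. Sethuraman and Ye~\cite{SY} showed that none of this survives on the domain of all uniform preferences. Ordinal efficiency and envy-freeness no longer determine the outcome. For $n\ge3$, ex post efficiency, envy-freeness, and weak strategyproofness are incompatible. For $n\ge4$, so are ordinal efficiency, equal treatment of equals, and strategyproofness.

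This note locates the boundary between these positive and negative results. Two preferences \emph{cross} if an indifference class of one meets a class of the other and neither class contains the other. A set of uniform preferences, or \emph{domain}, is \emph{laminar} if no two of its members cross. For example, slots may be grouped into days and days into weeks, with each agent choosing the weeks in which she cares about the day, and the days on which she cares about the slot. A domain has a \emph{finest member} if one of its preferences makes every strict comparison that any other makes. This is the case whenever the strict ranking may be reported. For every $n\ge3$ and every domain with a finest member, we prove the following.
\begin{itemize}
\item Ordinal efficiency, equal treatment of equals, and strategyproofness are compatible if and only if no two preferences cross, except possibly the pair
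\[
\{o_1\ \dots\ o_{n-1}\},\,o_n \qquad\text{and}\qquad o_1,\,\{o_2\ \dots\ o_n\},
\]
where braces enclose tied objects. The mechanism is then unique in welfare terms.
\item Ex post efficiency, envy-freeness, and weak strategyproofness are compatible if and only if the domain is laminar.
\end{itemize}
We also show, for arbitrary domains, that ordinal efficiency and envy-freeness determine welfare at every profile exactly when the domain is laminar.

The proof of the main theorem of~\cite{SY} uses $n-1$ particular preferences. By the first result, \emph{any} crossing pair other than the exceptional one, together with \emph{any} common refinement, is already enough. Two preferences never are. For $n=3$ the exceptional pair is the only crossing pair, which accounts for the threshold $n\ge4$. The result also shows that for $n\ge 4$ not a single uniform preference can be added to the deadline domain without losing compatibility. We do not classify the domains that lack a finest member. These can behave differently, as dichotomous preferences show~\cite{BM04}.

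The closest later work on uniform preferences is that of Hosseinzadeh Ranjbar and Feizi~\cite{HF}, who prove an impossibility on the whole uniform domain under a different fairness axiom, the equal division lower bound. Unrestricted indifferences are studied by Katta and Sethuraman~\cite{KS} and by Aziz, Luo, and Rizkallah~\cite{ALR}. More is known about subdomains of \emph{strict} preferences. Kasajima~\cite{Kas} and Chang and Chun~\cite{CC} obtain the impossibility on small domains. Liu and Zeng~\cite{LZ} show that a connected domain escapes it only if it has a restricted tier structure. Liu~\cite{Liu} shows that PS is strategyproof on the sequentially dichotomous domains, which are built by repeatedly splitting the set of objects, and that these domains are maximal for PS. Laminar domains are an analogue of his domains with ties in place of reversals. Cho~\cite{Cho} gives conditions on a profile, one of them recursive, under which ordinal efficiency and envy-freeness determine the outcome.

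Our impossibility proof passes through profiles made of three preferences, changing one report at a time, as in~\cite{CC,LZ,SY}. Its first step generalizes the eight profiles of Sethuraman and Ye. For classes of arbitrary size that step yields only a divisibility condition, and the remaining steps deal with the cases in which the condition holds.

\section{Preliminaries}

\subsection{Model and Definitions}

The agents are $N=\{1,\dots,n\}$ and the objects are $O=\{o_1,\dots,o_n\}$, with $n\ge3$ throughout. We write $(k,l]$ for $\{o_{k+1},\dots,o_l\}$, and $a^+$ for $\max\{a,0\}$. A uniform preference is a weak order with $o_1\succsim\dots\succsim o_n$. We identify it with its set of \emph{cuts}
\[
S=\{0,n\}\cup\{k: o_k\succ o_{k+1}\},
\]
and call $S$ a \emph{type}. Its indifference \emph{classes} are the intervals between consecutive cuts. A type $C$ \emph{refines} $S$ if $C\supseteq S$. A \emph{domain} $\D$ is a nonempty set of types, and a \emph{finest member} of $\D$ is a type in $\D$ that refines all the others.

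Two intervals \emph{cross} if they are neither disjoint nor nested. Two types cross if a class of one crosses a class of the other. The \emph{exceptional pair} consists of
\[
A^*=\{0,n-1,n\}\qquad\text{and}\qquad B^*=\{0,1,n\}.
\]
A domain is \emph{laminar} if it has no crossing pair of types, and \emph{almost laminar} if it has none other than $\{A^*,B^*\}$.

An \emph{overlap} of an ordered pair of types $(A,B)$ is a triple $(c,p,q)$ with $0<p<q$ such that $(c,c+q]$ is a class of $A$, $c+q\notin B$, and $c+p$ is the last cut of $B$ before $c+q$. Note that $c+q\le n-1$.

An \emph{assignment} is a doubly stochastic matrix $P$, where $P_{ij}$ is the probability that agent $i$ receives $o_j$. We put $F_i^P(k)=\sum_{j\le k}P_{ij}$ and drop the superscript when it is clear. An agent $i$ of type $S_i$ \emph{weakly prefers} $P$ to $Q$ if $F_i^P(k)\ge F_i^Q(k)$ for all $k\in S_i$. She \emph{strictly prefers} $P$ if, in addition, one of these inequalities is strict. Two assignments are \emph{equivalent} at a profile if $F_i^P(k)=F_i^Q(k)$ for all $i$ and all $k\in S_i$. A \emph{mechanism} on $\D$ selects an assignment for each profile in $\D^n$.

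\subsection{Desirable Properties}

\paragraph{Efficiency.} An assignment is \emph{ordinally efficient} (OE) if every assignment that all agents weakly prefer to it is equivalent to it. It is \emph{ex post efficient} if it is a convex combination of Pareto efficient matchings. The first property implies the second.

\paragraph{Fairness.} An assignment is \emph{envy-free} (EF) if $F_i(k)\ge F_{i'}(k)$ for all $i,i'$ and all $k\in S_i$. It satisfies \emph{equal treatment of equals} (ETE) if this holds whenever $S_i=S_{i'}$. A mechanism has an efficiency or fairness property if all of its outcomes do.

\paragraph{Strategyproofness.} A mechanism is \emph{strategyproof} (SP) if, at every profile, each agent weakly prefers the outcome to any outcome she can obtain by reporting another type in $\D$. It is \emph{weakly strategyproof} if she never strictly prefers the outcome of such a report.

\medskip
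Three elementary facts will be used repeatedly.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Under an SP mechanism, if agent $i$ changes her report from $S$ to $T$, then $F_i(k)$ is unchanged for every $k\in S\cap T$.
\item[(b)] Let $k<j<l$. Suppose that agent $i$ is indifferent on $(k,l]$ and that $j$ is a cut of agent $i'$. In an OE assignment, either $i$ receives nothing from $(k,j]$ or $i'$ receives nothing from $(j,l]$.
\item[(c)] Two crossing types can be named $A$ and $B$ so that $(A,B)$ has an overlap $(c,p,q)$ with $c\in A\cap B$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), apply SP in both directions. If (b) failed, a small exchange would benefit $i'$ and leave $i$ indifferent. For (c), let the crossing classes be $(k,l]$ and $(k',l']$, with $k<k'<l<l'$. No common cut lies in $[k',l]$, so there are consecutive common cuts $c<k'$ and $d>l$. Each type has a cut strictly between $c$ and $d$, and so their first cuts after $c$ differ. Let $A$ be the type whose first cut after $c$ comes later, and let $c+q$ be that cut. Then $c+q\notin B$, and $B$ has a cut strictly between $c$ and $c+q$.
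\end{proof}

\subsection{A Serial Mechanism for Laminar Domains}

Let $\D$ be laminar. Fix a family of pairwise noncrossing intervals that contains $O$, all singletons, and all classes of types in $\D$. Under inclusion it forms a tree, and the children of each nonsingleton node partition that node. If a type has a cut strictly inside a node $V$, then each of its classes that meets $V$ is a proper subset of $V$, and so lies in a child. Hence \emph{all endpoints of the children of $V$ are cuts of that type}.

Regard $o_j$ as the real interval $(j-1,j]$, with length standing for probability. The procedure $\Share(V,K,\beta)$ takes a node $V=(k,l]$, a nonempty set $K$ of agents who have cuts at $k$ and $l$, and a budget $\beta\ge0$ with $|K|\beta\le l-k$. Let $M$ consist of the members of $K$ with a cut strictly inside $V$, and let $\mu=|M|$.
\begin{enumerate}
\item The agents in $K\setminus M$ share every part of the segment $(k+\mu\beta,\,k+|K|\beta]$ equally.
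\item If $\mu>0$, call $\Share(W,M,\beta_W)$ for each child $W$, where $\mu\beta_W$ is the length of $W\cap(k,k+\mu\beta]$.
\end{enumerate}
By induction, the call distributes exactly $(k,k+|K|\beta]$ and gives $\beta$ to each member of $K$. The \emph{tree mechanism} is $\Share(O,N,1)$.

\begin{lemma}\label{lem:tree}
Let $G_i(j)$ be the amount of $(k,j]$ that $\Share(V,K,\beta)$ gives to $i$. The following statements hold, with $i$ ranging over $K$ and $j$ over the cuts of $i$ in $[k,l]$.
\begin{enumerate}
\item[(a)] $G_i(j)\ge G_{i'}(j)$ for all $i'\in K$. In particular, $G_i(j)\ge\min\{\beta,(j-k)/|K|\}$.
\item[(b)] With $K$ and $\beta$ fixed, $i$ cannot increase $G_i(j)$ by reporting another type in $\D$ with cuts at $k$ and $l$.
\item[(c)] If an assignment gives every $i$ exactly $\beta$ of $V$ and at least $G_i(j)$ of every $(k,j]$, then it gives every $i$ exactly $G_i(j)$ of every $(k,j]$.
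\end{enumerate}
\end{lemma}
\begin{proof}
We use induction from the leaves. For $j\in\{k,l\}$ there is nothing to prove, so let $i\in M$ and $k<j<l$. All members of $M$ receive the same amount from each child. The induction hypothesis for the child containing $o_j$ therefore gives $G_i(j)\ge G_{i'}(j)$ for $i'\in M$. Averaging over $M$,
\[
G_i(j)\ge\min\{\beta,(j-k)/\mu\}.
\]
If $j\ge k+\mu\beta$, then $G_i(j)=\beta$, and (a) and (b) follow. Suppose $j<k+\mu\beta$. The agents in $K\setminus M$ receive nothing from $(k,j]$, which proves (a). A report that keeps $i$ in $M$ changes no $\beta_W$, and is covered by the induction hypothesis. A report that takes her out of $M$ gives her at most $(j-k-(\mu-1)\beta)^+\le(j-k)/\mu$ of $(k,j]$. This proves (b).

If $j$ is an endpoint of a child, every member of $M$ has $G_i(j)=\min\{\beta,(j-k)/\mu\}$. Either each of them spends her whole budget in $(k,j]$, or together they exhaust it. An assignment as in (c) must therefore give each of them the same amount of $(k,j]$ as the procedure does. It thus gives each of them $\beta_W$ of each child $W$, and (c) follows by induction.
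\end{proof}

Applied at the root, Lemma~\ref{lem:tree} says that \emph{the tree mechanism is EF, SP, and OE}.

\section{Main Results}

We take up the three results of~\cite{SY} in turn, and replace each by a necessary and sufficient condition.

\subsection{Uniqueness of Ordinally Efficient and Envy-Free Assignments}\label{sec:unique}

\begin{theorem}\label{thm:unique}
A domain is laminar if and only if, at each of its profiles, all assignments that are ordinally efficient and envy-free are equivalent.
\end{theorem}
\begin{proof}
Let $\D$ be laminar and let $Q$ be OE and EF. We show, from the root down, that for each call $\Share(V,K,\beta)$ made by the tree mechanism, $Q$ gives each member of $K$ exactly $\beta$ of $V$. This suffices, because each class of an agent is the node of a call in which she takes part.

The claim is clear at the root. Assume it for $V=(k,l]$, let $\mu>0$, and let $j$ be an endpoint of a child with $k<j<l$. By EF, the members of $M$ receive a common amount $\gamma\le\min\{\beta,(j-k)/\mu\}$ of $(k,j]$. An agent with a cut strictly inside $V$ has one strictly inside every ancestor of $V$, and so belongs to $M$. Thus all agents outside $M$ are indifferent on $V$. If the bound on $\gamma$ were strict, one of them would hold part of $(k,j]$ while the members of $M$ held part of $(j,l]$, contrary to Lemma~\ref{lem:basic}(b). So equality holds, and the claim passes to the children.

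For the converse, consider a profile with at most two types. Call an assignment \emph{balanced} if agents of the same type have the same row and everyone weakly prefers it to equal division. Since $\sum_iF_i(j)=j$, a balanced assignment satisfies, for each of the two types $S$ and each $j\in S$,
\begin{equation}\label{eq:balanced}
F_i(j)\ge j/n\ \text{ if } S_i=S,\qquad F_i(j)\le j/n\ \text{ otherwise.}
\end{equation}
It is therefore EF. Moreover, every balanced assignment can be weakly improved to one that is balanced and OE. To do so, maximize $\sum_i\sum_{j\in S_i}F_i(j)$ over the assignments that everyone weakly prefers to it, and then average the rows within each type.

Now let a class $(k,l]$ of $A$ cross a class $(k',l']$ of $B$, with $k<k'<l<l'$. Give agent~1 type $B$ and all the others type $A$. Starting from equal division, we alter agent~1's row in two ways, and each time let the others share the remainder equally. In the first, all her probability in $(k,l]$ is moved to $o_{k+1}$, so that $F_1(k')=l/n$. In the second, her probability of $o_l$ is moved to $o_{l+1}$, so that $F_2(l)>l/n$. Both assignments are balanced. Improve each to a balanced OE assignment. The first then has $F_1(l)\ge F_1(k')\ge l/n$, and hence $F_2(l)\le l/n$. The second still has $F_2(l)>l/n$. They are not equivalent.
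\end{proof}

The extended probabilistic serial (EPS) mechanism is OE and EF for all weak preferences~\cite{KS}. On a laminar domain, the tree mechanism is therefore a strategyproof selection from the assignments equivalent to the EPS outcome.

Note also that, by~\eqref{eq:balanced}, a mechanism that selects balanced OE assignments on a domain of two types is SP. Thus OE, EF, and SP are compatible on every such domain, whether or not the types cross. The impossibility results below need a third type for this reason.

\subsection{Impossibility Results and Their Converses}

\begin{theorem}\label{thm:ef}
A domain with a finest member admits an ex post efficient, envy-free, and weakly strategyproof mechanism if and only if it is laminar.
\end{theorem}
\begin{proof}
On a laminar domain the tree mechanism has these properties. Otherwise, take crossing types $A,B$ and an overlap $(c,p,q)$ as in Lemma~\ref{lem:basic}(c), and let $C$ be the finest member. Consider ex post efficient and envy-free assignments at the following profiles.
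\[
\begin{tabular}{lccc}
 & agent 1 & agent 2 & agents $3,\dots,n$\\
Profile 1 & $B$ & $A$ & $C$\\
Profile 2 & $B$ & $C$ & $C$
\end{tabular}
\]
Let $k\in A$, and let $k'$ be the largest cut of $B$ with $k'\le k$. In both profiles, $k$ is a cut of agents $2,\dots,n$. No Pareto efficient matching gives agent~1 an object in $(k',k]$, as she could trade it with the holder of $o_{k+1}$. By EF, in both profiles,
\[
F_2(k)=\frac{k-F_1(k')}{n-1}.
\]
EF also gives $F_1(k')\ge k'/n$ in Profile~1. In Profile~2 it gives $F_1(k')=k'/n$, because there $k'$ is a cut of every agent. Hence agent~2, with true type $A$, weakly prefers the outcome of Profile~2.

The gain is strict at $k=c+q$, where $k'=c+p$. Indeed, no Pareto efficient matching at Profile~1 gives agent~2 an object in $(c,c+p]$, as she could trade it with the holder of $o_{c+p+1}$. Since $c$ is a common cut, $F_2(k')=F_2(c)=c/n<k'/n$ in Profile~1, and EF then forces $F_1(k')>k'/n$. Weak strategyproofness fails.
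\end{proof}

We turn to equal treatment of equals. Our main result, Theorem~\ref{thm:main}, combines a uniqueness lemma, an impossibility theorem for three types, and a construction for the exceptional pair.

\begin{lemma}\label{lem:unique}
On a domain with a finest member $C$, any two mechanisms satisfying OE, ETE, and SP select equivalent assignments at every profile.
\end{lemma}
\begin{proof}
We use induction on the number of agents whose type is not $C$. Let $P$ and $Q$ be the two outcomes. If such an agent switches to $C$, the outcomes become equivalent. By Lemma~\ref{lem:basic}(a), she therefore receives the same amount of each of her classes in $P$ and $Q$.

Let $M$ be the set of agents of type $C$, and fix $k\in C$. Draw an arc $o\to o'$ if some agent outside $M$ holds part of $o$ in $P$ and is indifferent between $o$ and $o'$. Let $U$ consist of $(0,k]$ and all objects reachable from it. In $P$, no member of $M$ holds any of $U\setminus(0,k]$. Otherwise a small trade along a path would give her an object in $(0,k]$ instead, and leave everyone else indifferent.

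If an agent outside $M$ holds part of an object of $U$ in $P$, then her whole class containing that object lies in $U$. She therefore holds at least as much of $U$ in $Q$ as in $P$. So $M$ holds no more of $U$ in $Q$ than in $P$, and
\[
\sum_{i\in M}F_i^Q(k)\le\sum_{i\in M}F_i^P(k).
\]
The reverse inequality holds by symmetry, and ETE completes the proof.
\end{proof}

\begin{theorem}\label{thm:three}
Let $A$ and $B$ be crossing types with $\{A,B\}\ne\{A^*,B^*\}$, and let $C$ refine both. No mechanism on $\{A,B,C\}$ satisfies ordinal efficiency, equal treatment of equals, and strategyproofness.
\end{theorem}
\begin{proof}
Suppose that such a mechanism exists. Relabeling the agents gives another one. By Lemma~\ref{lem:unique}, an agent's probability of each of her classes therefore depends only on her type and on the number of agents of each type.

For $0\le b\le m\le n$, \emph{profile $(m,b)$} has $n-m$ agents of type $A$, $b$ of type $B$, and $m-b$ of type $C$. We multiply all probabilities by $n$, so that each row and column has \emph{mass} $n$. For $b<m$ and $k\in C$, let $f_k(m,b)$ be the mass that a $C$-agent receives from $(0,k]$. By Lemma~\ref{lem:basic}(a), the masses received from $(0,k]$ at profile $(m,b)$ are as follows.
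\[
\begin{tabular}{ccll}
type & number & mass of each agent & valid for\\ \hline
$A$ & $n-m$ & $f_k(m+1,b)$ & $k\in A$\\
$B$ & $b$ & $f_k(m,b-1)$ & $k\in B$\\
$C$ & $m-b$ & $f_k(m,b)$ & $k\in C$
\end{tabular}
\]
In the equations below, terms with coefficient zero are to be omitted. Induction on the number of agents not of type $C$ shows that
\begin{equation}\label{eq:common}
\text{if $k$ is a cut of every agent, then every agent receives mass $k$ from $(0,k]$.}
\end{equation}
Next, if $(c,c+q]$ is any class of $A$ and $c+j\in C$ with $0\le j\le q$, then
\begin{equation}\label{eq:zero}
f_{c+j}(m,0)=c+\min\{q,\,nj/m\}.
\end{equation}
Indeed, by~\eqref{eq:common} every agent receives $q$ from the class, so a $C$-agent receives at most $\min\{q,nj/m\}$ from $(c,c+j]$. If she received less, she would hold part of $(c+j,c+q]$ while an $A$-agent held part of $(c,c+j]$, contrary to Lemma~\ref{lem:basic}(b).

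\paragraph{Step 1: one agent of type $B$.} We claim that for \emph{every} overlap $(c,p,q)$ of $(A,B)$,
\begin{equation}\label{eq:one}
q\mid(n-1)p,\qquad\text{and}\qquad
f_{c+q}(m,1)=c+q+\Bigl(\frac{q}{n-1}-\frac{p}{m-1}\Bigr)^{+}\quad(2\le m\le n).
\end{equation}
Put
\[
u=\lfloor np/q\rfloor,\qquad h_m=(q-np/m)^+,\qquad \delta_m=f_{c+q}(m,1)-c-q.
\]
Then $1\le u\le n-1$, and $h_m=0$ exactly when $m\le u$. At profile $(m,1)$, the $B$-agent receives nothing from $(c+p,c+q]$. Otherwise, by Lemma~\ref{lem:basic}(b), she would also hold all of $o_{c+q+1}$, and her mass would exceed $n$. Her mass in $(0,c+q]$ is thus $f_{c+p}(m,0)=c+q-h_m$. Summing over all agents gives
\begin{equation}\label{eq:rec1}
(m-1)\delta_m+(n-m)\delta_{m+1}=h_m\qquad(1\le m\le n).
\end{equation}
The equations for $m=1,\dots,u$ give $\delta_2=\dots=\delta_{u+1}=0$. Those for $m=n,n-1,\dots,u+1$ determine $\delta_n,\dots,\delta_{u+1}$ in turn, and substitution shows that their solution is
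\[
\delta_m=\frac{q}{n-1}-\frac{p}{m-1}.
\]
The two values of $\delta_{u+1}$ must agree, so
\begin{equation}\label{eq:u}
uq=(n-1)p,
\end{equation}
and~\eqref{eq:one} follows. By symmetry, the divisibility condition also holds for every overlap of $(B,A)$.

\medskip
From now on, name the types and fix an overlap $(c,p,q)$ as in Lemma~\ref{lem:basic}(c), with $u$, $h_m$, and $\delta_m$ as above. If $u=1$, then~\eqref{eq:u} forces $p=1$, $q=n-1$, and $c=0$, so that $A=A^*$ and $B=B^*$. This is excluded. Since $p<q$, we obtain
\[
2\le u\le n-2.
\]
Let $X=(c,c+p]$ and $Y=(c+p,c+q]$, and let $Z$ be the interval from $c+q$ to the next cut of $B$. Thus $X\cup Y$ is a class of $A$, and $Y\cup Z$ is a class of $B$. By~\eqref{eq:common}, every agent always receives $c$ from $(0,c]$. The masses that a $C$-agent receives from $X$ and from $X\cup Y$ are therefore
\[
x(m,b)=f_{c+p}(m,b)-c\qquad\text{and}\qquad y(m,b)=f_{c+q}(m,b)-c.
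\]
Write $\xi_m=q-h_m=\min\{q,np/m\}$, so that $x(m,0)=\xi_m$. For $1\le b<m$,
\[
x(m,b)=\min\Bigl\{y(m,b),\ \frac{np-b\,x(m,b-1)}{m-b}\Bigr\}.
\]
Both terms are upper bounds, and if both bounds were strict, a $C$-agent would hold part of $Y$ while an $A$-agent held part of $X$. When $x(m,b-1)=\xi_m$, the second term is at least $q$ for $m\le u$, and equals $np/m<q$ for $m>u$. Consequently:
\begin{equation}\label{eq:keep}
\begin{gathered}
\text{if $x(m,b-1)=\xi_m$, and $y(m,b)\ge q$ with equality when $m\le u$,}\\
\text{then $x(m,b)=\xi_m$.}
\end{gathered}
\end{equation}
In particular, Step~1 gives $x(m,1)=\xi_m$ for all $m\ge2$.

\paragraph{Step 2: two agents of type $B$.} We claim that at some profile $(m,2)$, a $B$-agent holds part of $Y$. If not, put $\varepsilon_m=y(m,2)-q$ and sum the masses in $X\cup Y$ to obtain
\[
(m-2)\varepsilon_m+(n-m)\varepsilon_{m+1}=2h_m\qquad(2\le m\le n).
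\]
As $u\ge2$, the equations for $m=2,\dots,u$ give $\varepsilon_{u+1}=0$. Those for $m=n,\dots,u+1$ determine $\varepsilon_n,\dots,\varepsilon_{u+1}$ in turn, and substitution shows that their solution is
\[
\frac{\varepsilon_m}{2}=\frac{q}{n-2}-\frac{p}{m-1}-\frac{p}{(n-1)(m-2)}.
\]
By~\eqref{eq:u}, this gives
\[
\frac{\varepsilon_{u+1}}{2}=\frac{q(u-1)-p(n-2)}{(n-1)(n-2)(u-1)}=\frac{p-q}{(n-1)(n-2)(u-1)}\ne0,
\]
a contradiction.

\paragraph{Step 3: the shape of the overlap.} We claim that
\begin{equation}\label{eq:shape}
|Z|=1,\qquad q-p+1>n/2,\qquad c+q+1\in A\cap B.
\end{equation}
Take $m\ge2$ from Step~2, and let $w\le n$ be the mass that each $B$-agent receives from $Y\cup Z$ at profile $(m,2)$. By Lemma~\ref{lem:basic}(b), these two agents hold all of $Z$ as well as part of $Y$, so $2w>n|Z|$. Hence $|Z|=1$, $c+q+1\in B$, and
\[
n/2<w=f_{c+q+1}(m,1)-c-\xi_m.
\]
To bound $w$ from above, we show that
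\begin{equation}\label{eq:bound}
f_{c+q+1}(m,1)\le c+q+n/m.
\end{equation}
Let $(c+q,c+q+v]$ be the next class of $A$.

Suppose first that $v\ge n/m$. By~\eqref{eq:zero}, $f_{c+q+1}(m,0)=c+q+n/m$. At profile $(m,1)$, the $B$-agent therefore receives $h_m+n/m$ from $Y\cup Z$, and by Step~1 all of it comes from $Z$. The $C$-agents together hold at most $n-n/m-h_m$ of $Z$. The $\delta$'s are nonnegative, so~\eqref{eq:rec1} gives $(m-1)\delta_m\le h_m$. Thus
\[
f_{c+q+1}(m,1)\le c+q+\delta_m+\frac{n-n/m-h_m}{m-1}\le c+q+\frac nm.
\]

Suppose next that $v<n/m$. It is enough to show that $f_{c+q+v}(m,1)=c+q+v$. If $c+q+v\in B$, this is~\eqref{eq:common}. Otherwise, since $c+q+1\in B$, there is an overlap $(c+q,p',v)$ of $(A,B)$ with $p'\ge1$. As $v(m-1)<n-1$, the positive part in~\eqref{eq:one} vanishes for this overlap. This proves~\eqref{eq:bound}.

Put $g=q-p+1$. We now have
\[
\frac n2<w\le q+\frac nm-\xi_m=\max\Bigl\{\frac nm,\ q-(p-1)\frac nm\Bigr\}\le\max\Bigl\{\frac n2,\ g\Bigr\},
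\]
so $g>n/2$. Finally, suppose that $c+q+1\notin A$. Then $g\le q\le n-2$, and $(c+p,g-1,g)$ is an overlap of $(B,A)$. By Step~1, $g$ divides $(n-1)(g-1)$, and hence $n-1$. This is impossible for $n/2<g\le n-2$, and~\eqref{eq:shape} is proved.

\paragraph{Step 4: more agents of type $B$.} By~\eqref{eq:common} and~\eqref{eq:shape}, every agent always receives $q+1$ from $X\cup Y\cup Z$. So $z(m,b)=q+1-y(m,b)\ge0$ is the mass that a $C$-agent receives from $Z$. For $1\le b\le m\le n$,
\begin{equation}\label{eq:z}
(m-b)\,z(m,b)+(n-m)\,z(m+1,b)=\bigl(n-b\,(q+1-x(m,b-1))\bigr)^+.
\end{equation}
To see this, note that the left side is the mass of $Z$ held by types $A$ and $C$, while the $B$-agents hold $b(q+1-x(m,b-1))$ of $Y\cup Z$. If they hold none of $Y$, then~\eqref{eq:z} is the column sum for $Z$. Otherwise they hold all of $Z$, by Lemma~\ref{lem:basic}(b), and both sides vanish.

Put $\rho=p/u=q/(n-1)\le1$ and $t=n-u-1\ge1$. Then $q-p=\rho t$ and $h_{u+1}=\rho t/(u+1)$. We prove by induction on $b\le u+1$ that $x(m,b)=\xi_m$ for $b<m\le u+2$. This is known for $b=0$. Let $1\le b\le u+1$ and assume it for $b-1$. For $b\le m\le u+2$, the right side of~\eqref{eq:z} is then $(n-b-bh_m)^+$. The equations for $m=b,\dots,u$, if there are any, give $z(m,b)=1$ for $b<m\le u+1$. The equation for $m=u+1$ then gives
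\begin{equation}\label{eq:last}
z(u+2,b)=1-\frac{b\rho}{u+1}.
\end{equation}
Thus $y(m,b)=q$ for $b<m\le u+1$, and $y(u+2,b)\ge q$. Now~\eqref{eq:keep} completes the induction.

If $1\le b\le u+1$ and $b\rho<u+1$, then the value in~\eqref{eq:last} is positive. Equation~\eqref{eq:z} for $m=u+2$ then requires
\begin{equation}\label{eq:final}
n-b(q+1)+\frac{bnp}{u+2}>0.
\end{equation}
If $\rho=1$, take $b=u$. Here $p=u$ and $q+1=n$, so~\eqref{eq:final} reads $n(2-u)/(u+2)>0$, contrary to $u\ge2$.

If $\rho<1$, take $b=u+1$. By~\eqref{eq:u}, $n-(u+1)(q+1)+np=t-(q-p)$, so~\eqref{eq:final} reads $(1-\rho)t>np/(u+2)$. But~\eqref{eq:shape} gives $q>n/2$, so $\rho>1/2$ and $2p\ge u+1$. Therefore
\[
(1-\rho)t\le\frac{n(u-1)}{2u}<\frac{n(u+1)}{2(u+2)}\le\frac{np}{u+2}.
\]
This contradiction completes the proof.
\end{proof}

The main theorem of~\cite{SY} follows by letting $C$ be strict, letting $A$ tie only $o_1$ and $o_2$, and letting $B$ tie only $o_2$ and $o_3$. This pair is exceptional only when $n=3$. Observe also that Lemma~\ref{lem:unique} and Theorem~\ref{thm:three} use strategyproofness only through the invariance in Lemma~\ref{lem:basic}(a), a requirement of the kind that Chun and Yun~\cite{CY} call upper-contour strategyproofness.

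\begin{theorem}\label{thm:main}
A domain with a finest member admits a mechanism satisfying ordinal efficiency, equal treatment of equals, and strategyproofness if and only if it is almost laminar. Any two such mechanisms select equivalent assignments at every profile.
\end{theorem}
\begin{proof}
Necessity follows from Theorem~\ref{thm:three}, and uniqueness is Lemma~\ref{lem:unique}. The tree mechanism covers the laminar domains. It remains to construct a mechanism on an almost laminar domain $\D$ containing both $A^*$ and $B^*$.

Let $I=\{0,n\}$ be total indifference, and call the types in $\D\setminus\{I,A^*,B^*\}$ \emph{regular}. A regular type has a cut at $n-1$, since otherwise its last class would cross the class $(0,n-1]$ of $A^*$. Likewise, it has a cut at $1$. Put $H=(1,n-1]$. The \emph{coarsening} of a profile replaces every regular type by $C^*=\{0,1,n-1,n\}$.

We use the standard Random Priority (RP) mechanism for weak preferences. The agents are ordered uniformly at random. Starting from the set of all matchings, each agent in turn keeps only those that are best for her, and one of the survivors is drawn uniformly. RP is ex post efficient and treats equals equally. It is SP because an agent cannot affect the set from which she chooses.

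\paragraph{RP is ordinally efficient at coarsened profiles.} Call a sum of terms $F_i(k)$, with $k\in S_i$, \emph{maximal} if every Pareto efficient matching maximizes it over all assignments. An ex post efficient assignment then maximizes it too, so a weak improvement for all agents changes none of its terms. It suffices to place each term with $k\in\{1,n-1\}$ in a maximal sum. Let $T_k$ be the set of agents with cut $k$.

Consider $k=n-1$. If $T_{n-1}=N$, then $\sum_{i\in T_{n-1}}F_i(n-1)$ is constant. If there is an agent of type $I$, or there are two of type $B^*$, this sum is again maximal: a member of $T_{n-1}$ who held $o_n$ could trade with one of them. In the remaining case, $N\setminus T_{n-1}$ is a single agent $a$ of type $B^*$. No Pareto efficient matching gives her an object in $H$, as she could trade it with the holder of $o_n$. Hence
\begin{equation}\label{eq:sum}
F_a(1)+\sum_{i\ne a}F_i(n-1)
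\end{equation}
takes its largest possible value, $n-1$, and is maximal.

Now consider $k=1$, with $T_1\ne\emptyset$. The sum $\sum_{i\in T_1}F_i(1)$ is maximal unless some Pareto efficient matching gives $o_1$ to an agent outside $T_1$. That agent cannot have type $I$, so she has type $A^*$, and no member of $T_1$ can hold an object in $H$. Thus $T_1$ is a single agent $a$, who holds $o_n$. No agent has type $I$, since a three-way trade would then give $o_1$ to $a$ and harm no one. All agents other than $a$ therefore have type $A^*$. At such a profile no Pareto efficient matching gives $a$ an object in $H$, as she could trade it with the holder of $o_1$. So~\eqref{eq:sum} is again maximal.

\paragraph{The mechanism.} Given a profile, let $R$ be the RP assignment of its coarsening. Allocate $o_1$ and $o_n$ as in $R$. The set $K$ of regular agents receives a common amount $\beta$ of $H$ per agent in $R$, with $|K|\beta\le n-2$. The regular types form a laminar domain and none of their classes crosses $H$, so we may fix a tree for them in which $H$ is a node. If $K\neq\emptyset$, run $\Share(H,K,\beta)$. What remains is a terminal segment of $H$. Divide every part of it among the other agents in proportion to their amounts of $H$ in $R$. The resulting assignment $P$ has the same values $F_i(1)$ and $F_i(n-1)$ as $R$, and it treats equals equally.

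Suppose that everyone weakly prefers $Q$ to $P$. At the coarsened profile everyone weakly prefers $Q$ to $R$, so $Q$ and $R$ are equivalent there. Hence the agents outside $K$ are indifferent between $Q$ and $P$. Also, $Q$ gives each member of $K$ the same amount of $o_1$ as $P$ does, and $\beta$ of $H$. By Lemma~\ref{lem:tree}(c), these agents are indifferent as well. So $P$ is OE.

Since RP is SP, no agent can gain at a true cut in $\{1,n-1\}$. It remains to consider a regular agent $i$ and a cut $j$ of hers with $1<j<n-1$. Another regular report leaves $R$ unchanged, and does not help by Lemma~\ref{lem:tree}(b). For the other reports, put $\theta=(j-1)/(n-2)$. By Lemma~\ref{lem:tree}(a), truthful reporting gives her at least $\min\{\beta,(j-1)/|K|\}\ge\theta\beta$ of $(1,j]$, so
\[
F_i(j)\ge(1-\theta)F_i(1)+\theta F_i(n-1).
\]
After a report that is not regular, her share of $H$ is spread evenly over a terminal segment, so the reverse inequality holds. Such a report increases neither $F_i(1)$ nor $F_i(n-1)$, and therefore does not increase $F_i(j)$. The mechanism is SP.
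\end{proof}

We close by returning to the deadline domain, which in the formulation of~\cite{SY} consists of the types $\{0,1,\dots,d\}\cup\{n\}$ for $0\le d\le n-1$. It is laminar and contains the strict ranking.

\begin{corollary}
For $n\ge4$, adding any other uniform preference to the deadline domain makes ordinal efficiency, equal treatment of equals, and strategyproofness incompatible.
\end{corollary}
\begin{proof}
The new type has a class $(k,l]$ with $l-k\ge2$ and $l<n$. This class crosses the class $(l-1,n]$ of the type with deadline $l-1$. The pair is exceptional only if $l=n-1$ and $l-1=1$, that is, only if $n=3$. Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
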